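\documentclass{article}
\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\s}[1]{\mathbf{#1}}

\title{From Rules to Effects: Sharp Cluster Reduction for Causal Identification with Latent Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cluster graph summarizes an unknown acyclic causal diagram and may itself contain cycles. Reducing every cluster to three variables is known to preserve each rule of the do-calculus, and has been claimed to preserve the identifiability of macro causal effects. We determine how many variables identifiability requires. For identifiability in every compatible diagram, four per cluster suffice and three do not. For identifiability without knowledge of the diagram, no constant suffices, even in the absence of latent variables. If no one-variable cluster lies on a cycle, two variables suffice for the first notion, and a polynomial-time test is sound and complete. The same holds for the second notion when the graph also avoids a generalized two-cycle that we call a tangle. The test certifies effects that have no cluster-level derivation, so the atomically complete calculus for cyclic cluster graphs is not complete. With arbitrary cluster sizes, deciding the first notion is coNP-complete and deciding the second is coNP-hard.
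\end{abstract}

\section{Introduction}

Causal identification asks whether the effect of an intervention is determined by observational data and a causal diagram \cite{Pearl}. For a known diagram with latent confounders the problem is solved: the effect is identifiable unless the diagram contains a structure called a hedge \cite{SP,HV}. In high dimensions, however, often only the relations among groups of variables are known. Cluster DAGs (C-DAGs) record these relations, and the classical theory carries over when the cluster graph is acyclic \cite{Anand}.

Grouping variables can create cycles. For cyclic C-DAGs with known cluster sizes, Yvernes et al.\ \cite{YDR} give a calculus that is atomically complete, meaning that it contains every cluster-level rule instance that applies in all compatible diagrams. They prove that these instances do not change when each cluster is cut down to three variables, and they leave global completeness open. The L2C framework of Li \cite{Li} is built on this reduction. Its central claim \cite[Theorems 4.4 and 5.1]{Li} is that three variables per cluster preserve the identifiability of every macro effect.

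The argument in \cite{Li} treats an effect as identifiable when the cluster-level calculus derives it. Under that reading the claim follows from \cite{YDR}. Identifiability in the usual sense is a property of models, and for a C-DAG it has two versions. An effect is \emph{graphwise} identifiable if it is identifiable in each compatible diagram. It is \emph{uniformly} identifiable if the observational distribution determines it even when the diagram is unknown. The three-variable claim turns out to fail for both, and we replace it by sharp statements. Our contributions are the following.

1) We settle the size of the reduction. Four variables per cluster preserve graphwise identifiability in every C-DAG, and three do not (Theorem~\ref{thm:four}). No constant preserves uniform identifiability (Theorem~\ref{thm:unbounded}).

2) On a large class we lower the bound from three to two and strengthen atomic completeness to completeness. If no singleton cluster lies on a cycle, one test on the cluster graph decides graphwise identifiability. If the graph also has no tangle (Definition~\ref{def:tangle}), it decides uniform identifiability (Theorem~\ref{thm:complete}). On a directed triangle the test certifies an effect that the calculus cannot derive (Theorem~\ref{thm:calculus}). This answers the completeness question of \cite{YDR} in the negative.

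3) We determine the cost of the general problem. The test takes polynomial time, but with singleton clusters on cycles, graphwise identifiability is coNP-complete. Uniform identifiability and the validity of a single rule are coNP-hard (Theorem~\ref{thm:complexity}).

\section{Related Work}

Our results draw on three lines of research.

\textbf{Identification in a Known Diagram.} The factorization into districts is due to Tian and Pearl \cite{TP}. Completeness of the resulting ID algorithm was proved in \cite{SP,HV}; see \cite{KMEK} for positive distributions and \cite{Shpitser} for the hedge criterion. Forr\'e and Mooij \cite{FM} extend the algorithm to models with true feedback, keeping each strongly connected component together. Our test is the ordinary ID recursion, which may split such components. What is new is its validity on cyclic cluster graphs.

\textbf{Cluster Level Identification.} Anand et al.\ \cite{Anand} prove that ID is sound and complete for acyclic C-DAGs. Ferreira and Assaad \cite{FA} allow cycles, prove rule-by-rule completeness when no singleton lies on a cycle, and propose SC-hedges as a sufficient condition for non-identifiability. A note of Yvernes \cite{Note} truncates clusters to four variables in developing a d-separation criterion, and \cite{YDR} shows that three is optimal for individual rules. Our bound of four concerns hedges. It borrows from \cite{YDR} the idea of retaining the first and last variable of each cluster. Nyk\"anen et al.\ \cite{NTTK} study a different question, namely which acyclic clusterings of a known diagram preserve identifiability.

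\textbf{Limits of the Do-Calculus.} Notions of identifiability for collections of diagrams are compared in \cite{Hierarchy}. Yvernes and coauthors have shown that, for general collections, a common formula need not come from a common derivation; see the account in \cite{Tikka}. Kivva et al.\ \cite{KNK} prove that the do-calculus is incomplete when only some marginals are observed. We use their observation that derivations produce rational expressions. In our example the full joint distribution is observed and the collection is given by a C-DAG.

To our knowledge, no complete criterion for either version of identifiability was previously available for a general class of cyclic C-DAGs.

\section{Preliminaries}

\subsection{Notation}
Lowercase letters denote micro-variables, uppercase letters clusters, bold letters sets, and calligraphic letters graphs and models. We write $\sum_v$ for summation over the values of $v$. A set of clusters is identified with the union of its members. A function is \emph{free of} $v$ if it does not depend on $v$.

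In a mixed graph, a set is \emph{ancestral} if it contains the parents of its members. It is \emph{c-connected} if it is connected by the bidirected edges inside it. The maximal c-connected sets are the \emph{districts}. We write $\G[\s T]$ for an induced subgraph and $\G-\s X$ for the graph with $\s X$ deleted. Every vertex is its own ancestor.

\subsection{Micro-Level Graphs}
Let $\HH$ be an acyclic directed mixed graph (ADMG) on $\s V$. A \emph{model} of $\HH$ is a structural causal model with independent exogenous variables whose diagram is contained in $\HH$. We do not assume faithfulness.

\begin{assumption}[Positivity]
Observed variables take finitely many values, and $P(\s V)>0$ everywhere.
\end{assumption}

Put $Q[\s T]=P(\s T\mid do(\s V\setminus\s T))$. Then $Q[\s T]\ge P(\s V)>0$. We use three standard facts \cite{TP}.
\begin{itemize}
\item[(Q1)] $Q[\s T]$ depends only on $\s T$ and its parents.
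\item[(Q2)] If $\s A$ is ancestral in $\HH[\s T]$, then $Q[\s A]=\sum_{\s T\setminus\s A}Q[\s T]$.
\item[(Q3)] If no bidirected edge joins the disjoint sets $\s A$ and $\s B$, then $Q[\s A\cup\s B]=Q[\s A]\,Q[\s B]$.
\end{itemize}

\begin{definition}[Hedge]
Let $\s X,\s Y$ be disjoint vertex sets of a mixed graph, possibly cyclic. Let $\s D$ be the set of ancestors of $\s Y$ after $\s X$ is deleted. A \emph{hedge} is a pair of nonempty c-connected sets $\s S\subseteq\s T$ such that $\s S\subseteq\s D$, $\s T$ meets $\s X$, and every vertex of $\s T$ has a directed path to $\s S$ inside $\s T$.
\end{definition}

In an ADMG this is the usual notion, stated for vertex sets. The vertex sets of the two C-forests of \cite{SP} form such a pair. Conversely, take $\s S$ as the root set and keep one edge of a shortest path to $\s S$ out of each vertex of $\s T\setminus\s S$.

\begin{theorem}[Hedge criterion \cite{SP,HV,KMEK,Shpitser}]\label{thm:hedge}
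$P(\s Y\mid do(\s X))$ is determined by $P(\s V)$ among the models of an ADMG $\HH$ if and only if $\HH$ has no hedge.
\end{theorem}

\subsection{Macro-Level Abstraction}

\begin{definition}[C-DAG and truncation \cite{YDR}]
A C-DAG $\G$ is a mixed graph, with cycles and loops allowed, on a partition $\s C$ of $\s V$. An ADMG $\HH$ on $\s V$ is \emph{compatible} with $\G$ if, for all clusters $A,B$, the edge $A\to B$ is in $\G$ exactly when $\HH$ has an edge $a\to b$ with $a\in A$ and $b\in B$, and likewise for bidirected edges. We require that a compatible ADMG exists. The \emph{truncation} $\G_{\le m}$ has the same edges, with each cluster $C$ of size $\min(|C|,m)$.
\end{definition}

A \emph{singleton} is a cluster of size one. A \emph{macro effect} is a query $P(\s Y\mid do(\s X))$ in which $\s X$ and $\s Y$ are disjoint sets of clusters.

\begin{definition}[Identifiability and derivability]
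A macro effect is
\begin{itemize}
\item \emph{graphwise identifiable} if it takes the same value in any two models of the same compatible ADMG that have the same $P(\s V)$;
\item \emph{uniformly identifiable} if this holds even when the two models belong to different compatible ADMGs;
\item \emph{derivable} if finitely many steps turn it into an arithmetic expression in observational probabilities. Each step is an identity of probability calculus, or an instance of one of Pearl's three rules on sets of clusters whose separation condition holds in every compatible ADMG.
\end{itemize}
\end{definition}

Each property implies the one listed before it. Uniform identifiability is the notion of \cite[Definition 5]{FA}. The rule instances in the third item are exactly those of the calculus of \cite[Theorems 2 and 3]{YDR}.

\section{Method}

The method has three parts: compressing a hedge, comparing models whose causal orders differ, and searching the cluster graph. Algorithm~\ref{alg} states the resulting test.

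\subsection{Cluster Reduction}

Call a linear order $<$ on $\s V$ \emph{admissible} if $\min A<\max B$ for every edge $A\to B$ of $\G$. Let $\HH_<$ contain $u\to v$ whenever $u<v$ and $\G$ has the corresponding directed edge, and $u\leftrightarrow v$ whenever $u\ne v$ and $\G$ has the corresponding bidirected edge. If $<$ is admissible, then $\HH_<$ is compatible. Conversely, a topological order $<$ of a compatible ADMG is admissible, and that ADMG is a subgraph of $\HH_<$. Hedges survive the addition of edges and vertices. Theorem~\ref{thm:hedge} therefore gives
\begin{equation}\label{eq:orders}
\text{graphwise identifiability fails}\iff \HH_<\text{ has a hedge for some admissible order }<.
\end{equation}
An admissible order stays admissible on any subset that contains the first and last variable of each cluster. In particular, $\G_{\le m}$ has a compatible ADMG for $m\ge2$.

\begin{lemma}[Hedge compression]\label{lem:compress}
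Let $(\s S,\s T)$ be a hedge in $\HH_<$. For each cluster $C$, let $d_C=\max(C\cap\s D)$ and $t_C=\max(C\cap\s T)$ when these sets are nonempty. Every induced subgraph of $\HH_<$ that contains all $d_C$ and $t_C$ has a hedge.
\end{lemma}

\begin{proof}
If $d_C\notin\s Y$, it has a child $w\in\s D$, say in cluster $B$. Then $d_C<w\le d_B$, so $d_C\to d_B$ is an edge. By iteration, every $d_C$ reaches $\s Y$ in the subgraph without meeting $\s X$. Put
\[
\s S'=\{d_C: C\cap\s S\neq\emptyset\},\qquad \s T'=\s S'\cup\{t_C:t_C\notin\s S\}.
\]
If $t_C\notin\s S$, it has a child $w\in\s T$, say in cluster $B$, and $t_C<w\le t_B$. If $t_B\notin\s S$, then $t_C\to t_B$ is an edge inside $\s T'$. If $t_B\in\s S\subseteq\s D$, then $t_B\le d_B$, and $t_C\to d_B$ is an edge into $\s S'$. Hence every vertex of $\s T'$ reaches $\s S'$ inside $\s T'$.

The set $\s S'$ has one vertex in each cluster that meets $\s S$, so it is c-connected. The set $\s T'$ meets the same clusters as $\s T$. These are c-connected in $\G$, and they include a cluster in $\s X$ and one outside $\s X$. A bidirected edge between two clusters joins all their variables in $\HH_<$, so $\s T'$ is c-connected. Thus $(\s S',\s T')$ is a hedge.
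\end{proof}

\subsection{Comparing Causal Orders}

Two variables $u,v$ \emph{interact} in a positive function $f$ if some mixed second difference of $\log f$ in $u$ and $v$ is nonzero. Equivalently, they do not interact if changing $u$ always multiplies $f$ by a factor free of $v$. We use two facts.
\begin{itemize}
\item[(I1)] If $u,v$ interact in no factor of a product, they do not interact in the product. If they interact in exactly one factor, they do.
\item[(I2)] A positive conditional distribution $p$ of $v$ depends on $u\neq v$ if and only if $u,v$ interact in $p$.
\end{itemize}
The first holds because differences of logarithms add. For the second, a factor free of $v$ that preserves normalization must equal $1$.

\begin{lemma}[Uniqueness of block kernels]\label{lem:blocks}
Let finitely many variables be partitioned into blocks, and let $\Rightarrow$ be a relation between distinct blocks that never holds in both directions. Suppose $P=\prod_v p_v=\prod_v p'_v>0$, where each factorization has its own linear order, and each factor is a conditional distribution of $v$ given earlier variables. Suppose that, for $v$ in a block $B$, both $p_v$ and $p'_v$ depend only on $B$ and on blocks $B'\Rightarrow B$. Then $\prod_{v\in B}p_v=\prod_{v\in B}p'_v$ for every block $B$.
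\end{lemma}

\begin{proof}
We use induction on the number of variables, the empty case being trivial. Let $v\in B$ be last in the first order. It occurs only in the factor $p_v$, so in $P$ it interacts only with variables in $B$ or in blocks $B'\Rightarrow B$.

We claim that $p'_w$ is free of $v$ for every $w\notin B$. Otherwise, take the last counterexample $w$ in the second order, and let $B'$ be its block. Then $B\Rightarrow B'$, so $B'\not\Rightarrow B$. Hence no factor $p'_u$ with $u\in B$ depends on $w$. If $u\notin B$, $u\neq w$ and $p'_u$ depends on $w$, then $u$ is later than $w$, so $p'_u$ is free of $v$. Thus $p'_w$ is the only factor that depends on both $v$ and $w$. By (I1) and (I2), they interact in $P$. This contradicts $B'\not\Rightarrow B$.

Now sum out $v$. In the first factorization this deletes $p_v$. In the second it affects only the factors of $B$. For $w\in B\setminus\{v\}$, let $m_w$ be the product of the factors $p'_u$ of $B$ up to and including $w$, summed over $v$ if $v$ precedes $w$. Then $\sum_w m_w=m_{w^-}$, where $w^-$ is the predecessor of $w$ in $B\setminus\{v\}$, and $m_{w^-}=1$ if there is none. The ratios $m_w/m_{w^-}$ are therefore conditional distributions of the permitted form, and their product is $\sum_v\prod_{u\in B}p'_u$. The induction hypothesis, applied to $\sum_vP$, gives the conclusion for all blocks other than $B$. Dividing $P$ by their kernels gives it for $B$.
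\end{proof}

With latent variables, the blocks will be parts of districts. The following condition keeps the relation between them one-directional.

\begin{definition}[Tangle]\label{def:tangle}
A \emph{tangle} in $\G$ consists of edges $A\to B$ and $B'\to A'$ within one strongly connected component, together with two disjoint c-connected sets of clusters, one containing $A,A'$ and the other $B,B'$. We allow $A=A'$ and $B=B'$.
\end{definition}

The simplest tangle is a two-cycle $A\rightleftarrows B$. Loops play no role. Every acyclic C-DAG is tangle-free. So is every C-DAG without two-cycles in which no bidirected path joins two clusters of the same strongly connected component.

\begin{lemma}[Uniqueness of district kernels]\label{lem:district}
Let $\G$ be tangle-free, and let $Q,Q'$ come from models of two compatible ADMGs. If $Q[\s T]=Q'[\s T]$ for a set of clusters $\s T$, then $Q[\s F]=Q'[\s F]$ for every district $\s F$ of $\G[\s T]$.
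\end{lemma}

\begin{proof}
We use induction on $|\s T|$. Let $\s K$ be a strongly connected component of $\G[\s T]$ with no directed edge to $\s T\setminus\s K$. By (Q2), $Q[\s T\setminus\s K]=Q'[\s T\setminus\s K]$. Each $\s F\setminus\s K$ is a union of districts of $\G[\s T\setminus\s K]$, so induction and (Q3) give $Q[\s F\setminus\s K]=Q'[\s F\setminus\s K]$. It remains to show that $\kappa_{\s F}=Q[\s F]/Q[\s F\setminus\s K]$ is the same in both models. By (Q3), the product $\prod_{\s F}\kappa_{\s F}$ is.

Take a topological order of the first ADMG. For $v\in\s F\cap\s K$, put
\[
\s F_v=(\s F\setminus\s K)\cup\{w\in\s F\cap\s K:w\le v\},\qquad p_v=Q[\s F_v]\,/\,Q[\s F_v\setminus\{v\}].
\]
Then $\kappa_{\s F}=\prod_{v\in\s F\cap\s K}p_v$. Since $v$ has no child in $\s F_v$, (Q2) shows that $p_v$ is a conditional distribution of $v$. By (Q1), every other variable of $\s K$ on which it depends precedes $v$ and is a member or a parent of $\s F\cap\s K$. Define $p'_v$ in the same way from the second model.

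Fix the values outside $\s K$ and take the sets $\s F\cap\s K$ as blocks. Let $\Rightarrow$ mean that $\G$ has a directed edge from one block to another. Edges in both directions would form a tangle, so Lemma~\ref{lem:blocks} applies and finishes the proof.
\end{proof}

\subsection{Macro-Level Causal Inference}

We run the recursion of \cite{TP,SP} on the cluster graph, without any special treatment of cycles.

\begin{algorithm}[htbp]
\caption{Hedge test on the cluster graph}\label{alg}
\KwData{A C-DAG $\G$ and disjoint sets of clusters $\s X,\s Y$}
\KwResult{A hedge of $\G$, or \textsc{Accept}}
$\s D\leftarrow$ the ancestors of $\s Y$ in $\G-\s X$\;
\ForEach{district $\s S$ of $\G[\s D]$}{
 $\s T\leftarrow\s C$\;
 \Repeat{$\s T$ does not change}{
  $\s T\leftarrow$ the ancestors of $\s S$ in $\G[\s T]$\;
  $\s T\leftarrow$ the district of $\G[\s T]$ that contains $\s S$\;
 }
 \lIf{$\s T\neq\s S$}{\Return $(\s S,\s T)$}
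}
\Return \textsc{Accept}\;
\end{algorithm}

\begin{lemma}[Correctness of the search]\label{lem:search}
Algorithm~\ref{alg} accepts if and only if $\G$ has no hedge.
\end{lemma}

\begin{proof}
In a returned pair, $\s T$ is c-connected and all its vertices reach $\s S$ inside $\s T$. If $\s T$ avoided $\s X$, it would lie in $\s D$ and equal the district $\s S$. So the pair is a hedge. Conversely, let $(\s S_0,\s T_0)$ be a hedge, and let $\s S$ be the district of $\G[\s D]$ containing $\s S_0$. Both updates preserve $\s S\cup\s T_0\subseteq\s T$. The final $\s T$ thus meets $\s X$ and differs from $\s S$.
\end{proof}

\section{Theoretical Analysis}

We begin with graphwise identifiability and then turn to the uniform notion.

\subsection{Identifiability Preservation}

\begin{theorem}[Sharp cluster reduction]\label{thm:four}
Let $\G$ be a C-DAG.
\begin{enumerate}
\item[(a)] A macro effect is graphwise identifiable in $\G$ if and only if it is graphwise identifiable in $\G_{\le4}$. The number $4$ cannot be replaced by $3$.
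\item[(b)] If no singleton lies on a directed cycle, a macro effect is graphwise identifiable if and only if Algorithm~\ref{alg} accepts. In this case $4$ can be replaced by $2$.
\end{enumerate}
\end{theorem}

\begin{example}\label{ex:four}
Take singletons $x,w,u,b,y$, one further cluster $A$, and the edges
\[
x\rightleftarrows A\rightleftarrows y,\qquad A\to u\to b\to A,\qquad w\to u,\qquad A\leftrightarrow w\leftrightarrow x\leftrightarrow u .
\]
Consider $P(y\mid do(x,w))$. For $|A|=4$, the order $w,a_1,x,a_2,u,b,a_3,y,a_4$ is admissible and yields the hedge $(\{u\},\{w,x,a_2,u\})$.

Conversely, let $(\s S,\s T)$ be a hedge in any compatible ADMG. By c-connectivity, $\s T\subseteq A\cup\{w,x,u\}$. If $x\in\s T$, then $x$ has a child in $\s T$, so $\s T$ meets $A$, and c-connectivity forces $w\in\s T$. If $w\in\s T$, then its only child $u$ is in $\s T$, and c-connectivity forces $x\in\s T$. Hence $x,w,u\in\s T$. The only child of $u$ is outside $\s T$, so $u\in\s S$. Since $\s S$ is c-connected and avoids $x$, we get $\s S=\{u\}$. The paths from $x$ to $u$ and from $u$ to $y$ both pass through $A$. Compatibility also requires a parent of $x$ and a child of $y$ in $A$. A topological order therefore contains
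\[
a_1<x<a_2<u<a_3<y<a_4
\]
with all $a_i\in A$. So the effect is graphwise identifiable for $|A|=3$ and not for $|A|=4$.
\end{example}

The example shows the four roles of the representatives. Two variables realize the edges of the cluster, one lies in the hedge, and one carries the effect onward to the outcome.

\begin{proof}
(a) We use \eqref{eq:orders}. Suppose an admissible order for $\G$ yields a hedge. In each cluster $C$, keep $\min C$, $\max C$, $d_C$ and $t_C$, and add arbitrary variables until $\min(|C|,4)$ are kept. The restricted order is admissible for $\G_{\le4}$, and it yields a hedge by Lemma~\ref{lem:compress}. Conversely, inserting the missing variables anywhere in an admissible order for $\G_{\le4}$ preserves admissibility and every hedge. Example~\ref{ex:four} shows sharpness.

(b) By Lemma~\ref{lem:search}, we must show that some compatible ADMG has a hedge exactly when $\G$ has one. Replacing each variable by its cluster maps a hedge of a compatible ADMG to a hedge of $\G$.

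Now let $(\s S,\s T)$ be a hedge of $\G$. List the strongly connected components of $\G$ in topological order. In a component with one cluster $C$, order the variables arbitrarily and choose any $t_C=d_C\in C$. In a larger component no cluster is a singleton, so we may choose distinct $t_C,d_C$ in each cluster $C$. List first the $t_C$, by decreasing directed distance from $C$ to $\s S$ in $\G[\s T]$. Then list the $d_C$, by decreasing directed distance from $C$ to $\s Y$ in $\G-\s X$, and finally the remaining variables of the component. Undefined distances count as infinite.

This order is admissible. Edges between components point forward, $t_A<d_B$ within a larger component, and a cluster with a loop has at least two variables. If $C\to B$ begins a shortest path to $\s Y$ in $\G-\s X$, then $d_C<d_B$. If it begins a shortest path to $\s S$ in $\G[\s T]$, then $t_C<t_B\le d_B$. Hence
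\[
\s S'=\{d_C:C\in\s S\},\qquad\s T'=\s S'\cup\{t_C:C\in\s T\setminus\s S\}
\]
form a hedge in $\HH_<$. Finally, $\G_{\le2}$ has the same edges and singletons as $\G$, so the test gives the same answer for both.
\end{proof}

The bound in (b) is also optimal, since a cyclic graph of singletons has no compatible ADMG.

\subsection{Soundness and Completeness}

\begin{theorem}[Complete criterion for uniform identifiability]\label{thm:complete}
Let $\G$ be tangle-free.
\begin{enumerate}
\item[(a)] If Algorithm~\ref{alg} accepts, the effect is uniformly identifiable, whatever the cluster sizes.
\item[(b)] If no singleton lies on a directed cycle, the following are equivalent: the algorithm accepts; the effect is graphwise identifiable in $\G$; it is uniformly identifiable in $\G$; it is uniformly identifiable in $\G_{\le2}$.
\end{enumerate}
\end{theorem}

\begin{example}\label{ex:triangle}
The triangle $X\to Y\to Z\to X$, with clusters of size at least two, has neither a tangle nor a hedge. Hence $P(Y\mid do(X))$ is uniformly identifiable. This graph has an SC-hedge in the sense of \cite{FA}, that is, a hedge after all clusters of a strongly connected component are joined by bidirected edges. Contrary to \cite[Theorem 5]{FA}, an SC-hedge therefore does not preclude identification from positive distributions on finite state spaces.
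\end{example}

The difficulty is that two models with the same observational distribution need not share a causal order. Lemma~\ref{lem:district} removes the need for one.

\begin{proof}
(a) Take models of two compatible ADMGs with the same $P(\s V)$. Each inner loop starts with $Q[\s T]=Q'[\s T]$, since $\s T=\s C$. The first update preserves this equality by (Q2), and the second by Lemma~\ref{lem:district}. So $Q[\s S]=Q'[\s S]$ for every district $\s S$ of $\G[\s D]$. In both ADMGs, $\s D$ is ancestral once $\s X$ is deleted. By (Q2) and (Q3),
\[
P(\s Y\mid do(\s X))=\sum_{\s D\setminus\s Y}\ \prod_{\s S}Q[\s S],
\]
which is the same in both models.

(b) Acceptance implies uniform identifiability by (a). This implies graphwise identifiability, which implies acceptance by Theorem~\ref{thm:four}(b). The same argument applies to $\G_{\le2}$.
\end{proof}

In particular, suppose no bidirected edge joins distinct clusters. Then \emph{all macro effects are uniformly identifiable if and only if $\G$ has no two-cycle}, for any cluster sizes. Sufficiency is part (a). For necessity, let $A\rightleftarrows B$ and take a compatible ADMG with an edge $a\to b$ from $A$ to $B$. Permuting variables within $A$ and $B$ gives a compatible ADMG with $b\to a$. A distribution in which only $a$ and $b$ are dependent arises from both, with different values of $P(B\mid do(A))$.

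\subsection{Incompleteness of the Calculus}

\begin{theorem}[An identifiable effect with no derivation]\label{thm:calculus}
In the triangle of Example~\ref{ex:triangle}, $P(Y\mid do(X))$ is uniformly identifiable but not derivable.
\end{theorem}

We build a family of distributions that obeys every valid rule, although it need not come from a model. Its observational probabilities are rational and its value for the effect is irrational.

\begin{proof}
Choose binary variables $x\in X$, $y\in Y$, $z\in Z$, and let all other variables be independent fair coins. Any order that begins with the three chosen variables is admissible. Hence any two of the edges $x\to y$, $y\to z$, $z\to x$ lie in a compatible ADMG.

Let $N=\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$, indexed by $\{0,1\}$. It has a positive eigenvector $h$ with eigenvalue $\lambda=(3+\sqrt5)/2$. Then $q(j\mid i)=N_{ij}h_j/(\lambda h_i)$ is a transition kernel, and $q(0\mid0)=3-\sqrt5$. Define the observational distribution by
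\[
P(x,y,z)\ \propto\ q(y\mid x)\,q(z\mid y)\,q(x\mid z)=\lambda^{-3}N_{xy}N_{yz}N_{zx}.
\]
All its probabilities are rational. For a nonempty set $\s W$ of clusters, define the distribution under $do(\s W)$ as the product of the kernels $q$ of the chosen variables outside $\s W$. It is normalized because the cycle is broken.

Consider a rule instance that applies in every compatible ADMG. Suppose both sides contain $do(\s W)$ with $\s W\ne\emptyset$. They then agree with their values in the model where the variables of $\s W$ are fair coins and the other chosen variables follow $q$. So the instance holds in our family.

Every other nontrivial instance has the form
\[
P(\s B\mid\s A,\s E)=P(\s B\mid\s E),\quad
P(\s B\mid do(\s A),\s E)=P(\s B\mid\s A,\s E),\quad\text{or}\quad
P(\s B\mid do(\s A),\s E)=P(\s B\mid\s E),
\]
with $\s A,\s B$ nonempty. These are Rules 1, 2 and 3. We test them on models in which one or two edges transmit a noisy copy and all other variables are fair coins. A single edge from $\s B$ to $\s A$ refutes Rules 1 and 2. A single edge from $\s A$ to $\s B$ refutes Rules 1 and 3. Up to rotation, this leaves Rule 2 with $(\s A,\s B)=(X,Y)$ and Rule 3 with $(\s A,\s B)=(X,Z)$, each with two choices of $\s E$. Three of these four instances are refuted by chains:
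\begin{itemize}
\item $y\to z\to x$ refutes $P(Y\mid do(X))=P(Y\mid X)$;
\item $x\to y\to z$ refutes $P(Z\mid do(X))=P(Z)$;
\item $z\to x\to y$ refutes $P(Z\mid do(X),Y)=P(Z\mid Y)$.
\end{itemize}
The last is $P(Y\mid do(X),Z)=P(Y\mid X,Z)$. It holds in our family, since both sides are proportional to $q(y\mid x)q(z\mid y)$.

Every step of a derivation is thus valid in the family. Its final expression would be rational, whereas $P(Y\mid do(X))=2^{1-|Y|}(3-\sqrt5)$ at $x=y=0$. So no derivation exists.
\end{proof}

An argument that only transfers derivations between $\G$ and $\G_{\le3}$ therefore cannot establish that uniform identifiability is preserved. The next result shows that it is not preserved.

\subsection{Limits of Cluster Reduction}

For $k,n\ge1$, let $\G_{k,n}$ have singletons $r_0,\dots,r_k$, clusters $A_1,\dots,A_{k+1}$ and $B_1,\dots,B_k$ of size two, and a cluster $C$ of size $n$. Write $Z=A_{k+1}$. The edges are
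\begin{align*}
&A_i\to C\to B_i\to A_{i+1} &&(1\le i\le k),\\
&r_{i-1}\to r_i,\quad A_i\to r_i,\quad r_i\to C,\quad r_i\to B_i &&(1\le i\le k),\\
&r_i\to A_{i+1},\quad Z\to r_i &&(0\le i\le k).
\end{align*}
We call the edges in the first row, and the micro-level edges that realize them, \emph{chain edges}. An admissible order exists: list one variable of each $A_i$ and $B_i$, then $r_0,\dots,r_k$, then $C$, then the rest.

\begin{theorem}[No constant reduction for uniform identifiability]\label{thm:unbounded}
The effect $P(A_1\mid do(r_0))$ is uniformly identifiable in $\G_{k,n}$ if and only if $n\le k$. Hence, for every $m\ge2$, there is a C-DAG $\G$ with $3m+3$ clusters and no bidirected edges in which an effect is not uniformly identifiable, although it is uniformly identifiable in $\G_{\le m}$.
\end{theorem}

\begin{example}
The graph $\G_{3,4}$ has twelve clusters. One has four variables and all others have at most two. Removing a single variable from the largest cluster makes the effect uniformly identifiable.
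\end{example}

The effect is ambiguous when a dependence between $r_0$ and $A_1$ can be explained both by a direct edge and by a path from $A_1$ through $Z$ to $r_0$. The cluster graph has such a path with a single visit to $C$. The proof shows that the two explanations can give the same distribution only if $k$ different variables of $C$ are used.

\begin{proof}
First let $n\ge k+1$. Choose $a_i\in A_i$, $b_i\in B_i$ and distinct $c_1,\dots,c_k\in C$. Let
\[
a_1,c_1,b_1,\ a_2,c_2,b_2,\ \dots,\ a_k,c_k,b_k,\ a_{k+1},\ r_k,r_{k-1},\dots,r_0
\]
be a stationary binary Markov chain with flip probability $1/4$. Let the remaining variables, at least one in each non-singleton cluster, be independent fair coins. Consider the admissible orders
\begin{align*}
&\text{the coins},\ r_0,\ a_1,r_1,c_1,b_1,\ a_2,r_2,c_2,b_2,\ \dots,\ a_k,r_k,c_k,b_k,\ a_{k+1};\\
&a_1,c_1,b_1,\ \dots,\ a_k,c_k,b_k,\ a_{k+1},\ r_0,r_1,\dots,r_k,\ \text{the coins}.
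\end{align*}
Given its predecessors in an order, a variable of the Markov chain depends only on the nearest predecessor on each side of it along the chain. In the first order these are $r_{i-1},a_i$ for $r_i$; $a_i,r_i$ for $c_i$; $c_i,r_i$ for $b_i$; $b_i,r_i$ for $a_{i+1}$; and $r_0$ for $a_1$. In the second order they are $a_{k+1}$ for $r_0$; $a_{k+1},r_{i-1}$ for $r_i$; and the left neighbor for the others. All these edges are allowed, so we obtain two models with the same distribution. The law of $a_1$ under $do(r_0)$ is $P(a_1\mid r_0)$ in the first and $P(a_1)$ in the second. These differ.

For the converse, let $\M,\M'$ be models of compatible graphs $\HH,\HH'$ with different effects and the same distribution $P=\prod_vp_v=\prod_vp'_v$, where $p_v=Q[\{v\}]$ and $p'_v=Q'[\{v\}]$. We prove $n\ge k+1$. Call $u\to v$ \emph{active} in $\M$ if $p_v$ depends on $u$, and similarly for $\M'$. Each factor is the conditional law under $P$ of its variable given the active parents. Let $\s L=\s V\setminus\{r_0,\dots,r_k\}$.

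\medskip
\noindent\emph{Step 1: common structure.} For a chain edge $u\to v$, the only factor that can contain both ends is that of $v$. By (I1) and (I2), the two models have the same active chain edges.

The graph $\HH$ contains $r_0\to\dots\to r_k$, an edge $z\to r_0$ with $z\in Z$, and an edge from $r_k$ into $Z$. By acyclicity, this last edge enters the other variable of $Z$, which then has no children. Let $\s W$ be the set of variables that reach $z$ along active chain edges, including $z$. They are ancestors of $r_0$ in $\HH$, so none has a parent $r_i$ there. Hence $P(\s W)=\prod_{v\in\s W}p_v$. Define $z'$ and $\s W'$ in the same way from $\M'$.

The effect in $\M$ is $\prod_{y\in A_1}p_y$, so $p_y\neq p'_y$ for some $y\in A_1$. The only possible parent of $y$ is $r_0$. After exchanging the models if necessary, $r_0\to y$ is active in $\M$ and not in $\M'$. Thus $y$ and $r_0$ are dependent, while $y$ has no active parent in $\M'$. This forces $y\in\s W'$.

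Let $\s N$ be the set of variables reached from $y$ along active chain edges, including $y$. They are descendants of $r_0$ in $\HH$, so $\s N\cap\s W=\emptyset$. Since $z'\in\s N$, we have $z'\ne z$. Finally, $y$ and $r_0$ interact in $p_y$ but not in $p'_y$, and the only other factor that can contain both is that of $r_1$. So $y\to r_1$ is active in at least one model.

\medskip
\noindent\emph{Step 2: a formula for marginals.} Put $F_j=p_{r_0}\cdots p_{r_j}$. This is a function of $r_0,\dots,r_j$, $A_1,\dots,A_j$ and $z$. Since $z$ has no children in $\HH'$, it interacts in $P$ only with $r_k$ and variables of $B_k$. The factors of $\M$ outside $F_j$ that can contain $z$ are $p_z,p_{r_{j+1}},\dots,p_{r_k}$. They are free of $r_0,\dots,r_{j-1}$ and $A_1,\dots,A_j$. So in $F_j$, the variable $z$ can interact only with $r_j$. With $\beta_j$ denoting $F_j$ at a fixed value of $z$, we obtain
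\[
F_j=\beta_j\,g_j(r_j,z),\qquad\text{and symmetrically}\qquad F'_j=\beta'_j\,g'_j(r_j,z').
\]

Let $\Gamma$ be the directed graph consisting of the edges $r_{i-1}\to r_i$ and of all edges active in either model, except those leaving $Z$. Let $\s U$ be ancestral in $\Gamma$ and disjoint from $Z$, with $\s U\setminus\s L=\{r_0,\dots,r_j\}$. Then
\begin{equation}\label{eq:marginal}
P(\s U)=\beta_j\,h\prod_{v\in\s U\cap\s L}p_v=\beta'_j\,h'\prod_{v\in\s U\cap\s L}p'_v,
\end{equation}
where
\[
h=\sum_zP(z\mid\s W\cap\s U)\,g_j(r_j,z),\qquad h'=\sum_{z'}P(z'\mid\s W'\cap\s U)\,g'_j(r_j,z').
\]
Indeed, $\s U\cup\s W$ is closed under active parents in $\M$, so its marginal is the product of its factors. The factors of $\s U$ contain no variable outside $\s U$ except $z$. The factors of $\s W\setminus\s U$ multiply to $P(\s W\setminus\s U\mid\s W\cap\s U)$. Summing over $\s W\setminus\s U$ gives the first expression, and the second is symmetric.

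\medskip
\noindent\emph{Step 3: $\Gamma$ is acyclic.} Otherwise, let $\s U$ be the set of vertices that reach a cycle of $\Gamma$. It is ancestral, each of its vertices has a child in it, and it is disjoint from $Z$. The active chain edges lie in $\HH$ and form no cycle, so $\s U$ contains some $r_j$. Take $j$ maximal. Then $r_j$ has a child in $\s U\cap\s L$. This step treats the two models symmetrically, so we may assume that this edge is active in $\M$.

From that child, follow active chain edges inside $\s U$ for as long as possible, ending at a variable $t$. Its child in $\s U$ must be some $r_i$ with $1\le i\le j$ and $t\in A_i$. Since $t$ is a descendant of $r_j$ in $\HH$, we have $t\notin\s W$, and $t\to r_i$ is not an edge of $\HH$. So $t\to r_i$ is active in $\M'$, and $\beta_jh$ is free of $t$. In each product over $\s U\cap\s L$ in \eqref{eq:marginal}, $t$ occurs only in its own factor, which is free of $r_i,\dots,r_j$. Therefore
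\begin{equation}\label{eq:proportional}
\text{changing $t$ multiplies $\beta'_jh'$ by a factor free of $r_i,\dots,r_j$.}
\end{equation}

Choose two values of $t$, call them $0$ and $1$, and fix all other variables except $r_i,\dots,r_j$. For $a,b\in\{0,1\}$, put
\[
K_{ab}=\beta'_j\big|_{t=a}\;h'\big|_{t=b}=\sum_{z'}P(z'\mid\s W'\cap\s U)\big|_{t=b}\;F'_j\big|_{t=a}.
\]
Summing over $r_j,\dots,r_i$ removes the factors $p'_{r_j},\dots,p'_{r_i}$ from $F'_j$, and its remaining factors are free of $t$. So the total mass $m_b$ of $K_{ab}$ does not depend on $a$. By \eqref{eq:proportional}, $K_{00}/m_0$ and $K_{11}/m_1$ are the same positive distribution $\mu$. Let
\[
\rho=\frac{\beta'_j|_{t=1}}{\beta'_j|_{t=0}}=\frac{p'_{r_i}|_{t=1}}{p'_{r_i}|_{t=0}},
\]
where the second equality holds for every value of $z'$ by Step 2. We have $K_{10}=\rho K_{00}$ and $K_{01}=K_{11}/\rho$. Comparing masses gives $\mathbb E_\mu[\rho]=\mathbb E_\mu[1/\rho]=1$. Since $\rho+1/\rho\ge2$, with equality only at $\rho=1$, we get $\rho\equiv1$. All fixed values were arbitrary, so $p'_{r_i}$ is free of $t$. This contradicts the fact that $t\to r_i$ is active in $\M'$.

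\medskip
\noindent\emph{Step 4: counting variables of $C$.} Fix a topological order of $\Gamma$ with $Z$ last. For $1\le j\le k$, let $\s U_j$ be the initial segment ending at $r_j$, and put $\s W'_j=\s W'\cap\s U_j$. Put $\s W'_{k+1}=\s W'$. By Step 1, $y\in\s W'_1$. Let $\gamma_j$ be $F'_j$ with $A_1,\dots,A_k$ frozen at reference values, the same for every $j$. Define
\[
\Psi_j=\sum_{z'}P(z'\mid\s W'_j)\,\gamma_j(r_0,\dots,r_j\mid z').
\]
For each value of $\s W'_j$, this is a probability distribution on $r_0,\dots,r_j$. It equals the function $h'$ for $\s U=\s U_j$, multiplied by a function of $r_0,\dots,r_j$ alone. We make two claims.

First, \emph{$\Psi_j$ depends on some variable of $\s N$}. Its marginal on $r_0$ is $P(r_0\mid\s W'_j)$, because $P(\s W',r_0)=P(\s W')\,p'_{r_0}$. In the network $P(\s W')=\prod_{v\in\s W'}p'_v$, the variable $y$ has no active parent, so it is independent of its non-descendants $\s W'\setminus\s N$. If $P(r_0\mid\s W'_j)$ depended only on these, then $r_0$ would be independent of $y$, contrary to Step 1.

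Second, \emph{$\Psi_j$ is free of every $v\in\s N\setminus A_j$}. We may assume $v\in\s U_j$, and we apply \eqref{eq:marginal} to $\s U_j$. Both products over $\s U_j\cap\s L$ are free of $r_j$, which is last. The variables $v$ and $r_j$ do not interact in $\beta_j$ or $\beta'_j$, since $v\notin A_j$. They do not interact in $h$, since $v\notin\s W$. Hence they do not interact in $h'$. As $h'$ involves no $r_i$ other than $r_j$, changing $v$ multiplies $\Psi_j$ by a factor free of $r_0,\dots,r_j$. By normalization this factor is $1$.

By the two claims, $\Psi_j$ depends on some $v_j\in\s N\cap A_j\cap\s W'_j$. Put $\Phi_j=\sum_{r_{j+1}}\Psi_{j+1}$ for $j<k$, and $\Phi_k=\gamma_k$. Then $\Phi_j$ is free of $v_j$. For $j<k$ this is the second claim with $j+1$ in place of $j$, and for $j=k$ it holds by definition. Since $\sum_{r_{j+1}}\gamma_{j+1}=\gamma_j$, iterated conditioning in the network on $\s W'$ gives
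\[
\Psi_j=\sum_{\s W'_{j+1}\setminus\s W'_j}\Phi_j\prod_{w\in\s W'_{j+1}\setminus\s W'_j}p'_w .
\]
One of these factors $p'_w$ must depend on $v_j$. So $v_j$ has a child $c_j\in\s W'_{j+1}\setminus\s W'_j$, which necessarily lies in $C$. The variables $c_1,\dots,c_k$ are distinct ancestors of $r_0$ in $\HH'$. Compatibility also requires a child of $r_1$ in $C$, and by acyclicity it is none of them. Hence $n\ge k+1$.

The last statement of the theorem follows with $\G=\G_{m,m+1}$, whose truncation is $\G_{m,m}$.
\end{proof}

A truncation level that preserves uniform identifiability in all C-DAGs must therefore grow at least linearly with the number of clusters.

\subsection{Computational Complexity}

\begin{theorem}[Complexity of identification]\label{thm:complexity}
Algorithm~\ref{alg} runs in $O(|\s C|^4)$ time. For general C-DAGs, graphwise identifiability is coNP-complete. Uniform identifiability is coNP-hard, and so is deciding whether one instance of Rule 3 applies in all compatible ADMGs. The hardness statements hold for tangle-free graphs with one bidirected edge and clusters of size at most two.
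\end{theorem}

An edge between singletons occurs in every compatible ADMG, while a passage through a cluster of size two is optional. Acyclicity can then forbid chosen pairs of passages. We use the encoding of satisfiability by paths with forbidden pairs due to Gabow, Maheshwari and Osterweil \cite{GMO}, arranged so that the pairs are disjoint.

\begin{proof}
There are at most $|\s C|$ districts. Each needs $O(|\s C|)$ rounds of graph searches, and each round costs $O(|\s C|^2)$. By Theorem~\ref{thm:four}(a), an admissible order for $\G_{\le4}$ together with a hedge certifies that graphwise identifiability fails. This proves membership in coNP, even when cluster sizes are written in binary.

For hardness, take a CNF formula with $m\ge1$ nonempty clauses, none containing complementary literals. Build a directed acyclic multigraph $\mathcal F$ with junctions $j_0,\dots,j_m$. For each literal occurrence $o$ in clause $i$, add a path from $j_{i-1}$ to $j_i$ with one interior vertex $v_{o,o'}$ for each occurrence $o'$ of the complementary literal. The pairs $\{v_{o,o'},v_{o',o}\}$ are disjoint. Call a path from $j_0$ to $j_m$ \emph{good} if it never contains both members of a pair. A good path selects mutually consistent literals, one per clause, so it exists exactly when the formula is satisfiable.

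Make the vertices of $\mathcal F$ singletons. Replace each edge $u\to w$ by $u\to E\to w$, where $E=\{e_1,e_2\}$ is a new cluster. For each pair $\{u,w\}$, with $u$ in the earlier clause, add a singleton $s$ and edges $w\to s\to u$. Finally add a singleton $x$ with $x\to j_0$ and $x\leftrightarrow j_0$. Let $\s X$ consist of $x$ and all the vertices $s$, and consider $P(j_m\mid do(\s X))$. This graph has no two-cycle, and neither $x$ nor $j_0$ lies on a cycle, so it is tangle-free.

An edge of $\mathcal F$ can be realized as \emph{open}, by $u\to e_1\to w$, or as \emph{closed}, by $u\to e_2$ and $e_1\to w$. Closing all edges gives a compatible ADMG. We claim that the formula is satisfiable exactly when some compatible ADMG has a directed path from $j_0$ to $j_m$ that avoids $\s X$. Such a path projects to a path of $\mathcal F$, which is good because otherwise some $w\to s\to u$ would close a cycle. Conversely, open exactly the edges of a good path. A directed cycle would have to use some $w\to s\to u$. Since the pairs are disjoint, it would enter $w$ and leave $u$ through open edges. Both would then lie on the good path, which is impossible.

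If the formula is satisfiable, $(\{j_0\},\{x,j_0\})$ is therefore a hedge in some compatible ADMG, and the effect is identifiable in neither sense. Next consider the instance
\[
P(j_m\mid do(\s X),do(j_0))=P(j_m\mid do(\s X))
\]
of Rule 3. In its mutilated graph no edge enters $\s X\cup\{j_0\}$, so the connecting paths are exactly the directed paths from $j_0$ to $j_m$ that avoid $\s X$. The instance thus applies in all compatible ADMGs exactly when the formula is unsatisfiable. The query on its left side has no hedge in the C-DAG, because both ends of the only bidirected edge are intervened on. That query is uniformly identifiable by Theorem~\ref{thm:complete}(a). So for an unsatisfiable formula our effect is uniformly, and hence graphwise, identifiable. This proves all three hardness statements.
\end{proof}

Bounded cluster sizes alone therefore do not make inference efficient. Unless $\mathrm P=\mathrm{NP}$, no rule test for arbitrary prescribed sizes is at once sound, atomically complete and polynomial. The combination of guarantees in \cite[Theorems 5.2--5.4]{Li} thus needs an additional hypothesis.

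\section{Conclusion}

The number of variables that a cluster must retain depends on what is to be preserved. It is three for the rules of the calculus \cite{YDR}, exactly four for identifiability in every compatible diagram, and unbounded for identifiability without knowledge of the diagram. On tangle-free graphs with no singleton on a cycle, the last two notions coincide, two variables suffice, and a polynomial-time test is sound and complete. This test reaches effects that the cluster-level calculus cannot derive. Our results take the C-DAG as given and concern unconditional effects under positive distributions on finite state spaces. They do not address the discovery stage of \cite{Li}. We have not characterized uniform identifiability in the presence of tangles, and we do not know whether it is decidable in general. It is also open whether Theorem~\ref{thm:unbounded} has an analogue without singleton clusters.

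\section*{LLM Usage Disclosure}

This paper, including its results and proofs, was produced by a large language model. The proofs have not been checked by a proof assistant.

\end{document}
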